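# Deconvexification over Time with Few Reassignments: The Exponent 3/2 for Totally Unimodular Operator Constraints and for Preemptions on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solution of a totally unimodular system with integer right-hand side, having $r$ non-integer variables and slacks, is shown to be the time average of a sequence of integer solutions in which only $O(r^{3/2}\log r)$ unit changes occur. The standard bound is $O(r^2)$, and assignment constraints can force $\Omega(r^{3/2})$ changes. The same worst-case bounds hold for the operator reassignments per period in optimal periodic policies of the relaxed manufacturing model of Eaves and Rothblum, when its operator constraints are totally unimodular. It is also shown that the minimum makespan on $m$ unrelated machines can always be attained with $O(m^{3/2}\log m)$ preemptions, and sometimes requires $\Omega(m^{3/2})$. Thus the quadratic bound of Lawler and Labetoulle is not tight. In each case the exponent is determined and a logarithmic gap remains.

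## 1. *Introduction*

Eaves and Rothblum [1988, 1989, 1990] solve a flexible manufacturing and operator scheduling model in two steps. A linear program selects a fractional assignment of operators. That assignment is then written as an average of integer assignments, which take turns within each period. The second step is called deconvexification over time. Moving an operator is free in their model, and they single out the absence of setups as a main weakness. The purpose of the current paper is to determine how many moves an exactly optimal schedule can require.

**Definition of the Reassignment Problem:**

A fractional assignment is given. Integer assignments are to be selected, ordered, and given durations so that their time average is exactly the given assignment. The total number of unit changes between consecutive assignments is to be small. ⊗

If $r$ coordinates are fractional, Carathéodory's theorem supplies $r+1$ assignments, and consecutive ones may differ in $r$ places. This gives $O(r^2)$ changes. One might hope to arrange for each transition to be local, so that about $r$ changes suffice. The following example shows that this is impossible.

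**Two-Line Example:**

One production line has a spare operator and another has a vacant activity. Each has length $g^2$. Shifting the spare operator or the vacancy by one position moves one operator. The spare operator can fill the vacancy only when both are at positions divisible by $g$. A fractional assignment which uses all such pairs of positions forces the schedule to visit about $g^2$ grid points, at mutual distance at least $g$. Hence a system of size about $g^2$ requires about $g^3$ moves. ⊗

We prove that, up to a logarithm, this example is the worst one among all totally unimodular systems. These systems include the operator, activity and workstation constraints of Eaves and Rothblum.

The same question has a long history in preemptive scheduling. For minimum makespan, $m-1$ preemptions suffice on $m$ identical machines (McNaughton [1959]), and $2(m-1)$ suffice on uniform machines (Gonzalez and Sahni [1978]). For unrelated machines, Lawler and Labetoulle [1978] proved that $O(m^2)$ suffice. The survey of Lawler, Lenstra, Rinnooy Kan and Shmoys [1993] records as open whether a quadratic number can be necessary, and we know of no published improvement in the order of the bound. We show that the worst case lies between $\Omega(m^{3/2})$ and $O(m^{3/2}\log m)$.

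For assignment constraints the algorithm is classical. Matchings are subtracted one at a time, as in Birkhoff [1946], and each is repaired by augmenting paths, as in Gonzalez and Sahni [1976]. We only require the paths to be shortest. The contribution is the analysis. A long repair is likely to create a new polynomial relation among a few sampled entries of the inverse of a generic matrix, and a dimension count limits how often this can occur.

The plan of counting long augmenting paths and summing over their lengths follows Bernstein, Holm and Rotenberg [2019], who treat vertex arrivals by different means. Generic matrices for matchings appear in Edmonds [1967], and Kratsch and Wahlström [2020] use linear algebra to bound the structure visible from a small set of terminals. The passage to all totally unimodular systems rests on the decomposition theorem of Seymour [1980].

Section 2 gives the formulations. Section 3 analyzes an auxiliary process of edge deletions. Assignments and networks are treated in Section 4, and totally unimodular systems in Section 5. Section 6 concerns preemptions, and Section 7 contains remarks.

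## 2. *Formulations*

A matrix is *totally unimodular* if each of its square submatrices has determinant $0$ or $\pm1$. A *unimodular system* is a finite family of vectors, with repetitions allowed, which in suitable coordinates are the rows of such a matrix. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Schedule**

Let $U$ be a finite family of vectors. A *point* of $U$ is a linear functional $x$ on $\operatorname{span}U$. A *rounding* of $x$ is a point $z$ with
$$z(u)\in\{\lfloor x(u)\rfloor,\lceil x(u)\rceil\}\quad\text{for all }u\in U.$$
A *schedule* for $x$ is a sequence of roundings $z^1,\dots,z^N$ with positive durations $\lambda_i$, where $\sum_i\lambda_i=1$ and $\sum_i\lambda_i z^i=x$. We also view it as a step function on $(0,1]$. Given weights $w(u)$, its *weighted variation* is
$$\sum_{i=1}^{N-1}\sum_{u\in U}w(u)\,|z^{i+1}(u)-z^i(u)|.$$
When all weights are one, this is called its *variation*. ⊗

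Every point of a unimodular system $U$ has a schedule with at most $|U|+1$ terms. This follows from the Hoffman–Kruskal integrality theorem and Carathéodory's theorem; see Schrijver [1986].

We next recall the model of Eaves and Rothblum [1990].

**Data**

Let $A$ be totally unimodular, let $d$ be an integer vector, and let $E$ be the set of integer points of the nonempty bounded polyhedron $\{x:Ax\le d\}$. Let $a,b$ be cost vectors and let $C,D$ be matrices, with $Cx\ge0$ for all $x\in E$. Let $\rho>0$ be the interest rate and $\Delta>0$ the period length. ⊗

**Definition of RDP and LP:**

The relaxed dynamic program RDP selects piecewise continuous assignments $x(t)$ and activity rates $y(t)$ to minimize $\int_0^\infty e^{-\rho t}[ax(t)+by(t)]\,dt$, subject to
$$x(t)\in E,\qquad 0\le y(t)\le Cx(t)\qquad\text{for all }t\ge0,$$
$$\int_0^{s\Delta}Dy(t)\,dt\ge0,\qquad \int_0^{s\Delta}e^{-\rho t}Dy(t)\,dt\ge0\qquad\text{for }s=1,2,\dots. \tag{2.1}$$
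A policy is *$\Delta$-stationary* if it has period $\Delta$. The linear program LP minimizes $\rho^{-1}(ax+by)$ subject to $x\in\operatorname{conv}E$, $0\le y\le Cx$ and $Dy\ge0$. ⊗

The *variation per period* of a $\Delta$-stationary policy is the sum of the $\ell_1$ norms of the jumps of $x(\cdot)$ in one period.

**Lemma 2.1.**

Let $(x,y)$ be optimal for LP. Regard $x$ as a point of the unimodular system formed by the rows of the identity matrix and of $A$. If $x$ has a schedule of variation $V$, then RDP has an optimal $\Delta$-stationary policy with variation per period at most $2V$.

**Proof.**

A rounding $z$ is an integer vector with $Az\le\lceil Ax\rceil\le d$, so $z\in E$. The policy construction and Theorem 4.4 of Eaves and Rothblum [1990] turn any convex representation of $x$ by $z^1,\dots,z^N\in E$ into an optimal $\Delta$-stationary policy, whose value is that of LP. In each period this policy uses the assignments in the order $z^N,\dots,z^2,z^1,z^2,\dots,z^N$. ⊗

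For assignments we use bipartite graphs with $n$ *rows* and $n$ *columns*. Passing from a perfect matching $M$ to a perfect matching $M'$ takes $|M'\setminus M|$ *moves*. A schedule for a doubly stochastic matrix is an ordered convex representation of it by perfect matchings. Its variation is twice its number of moves.

**Two-Line Example for Assignments:**

Let $g\ge\delta\ge1$ be integers and put $L=g\delta$. Take rows $O_0,\dots,O_L,O'_1,\dots,O'_L$ and columns $\alpha_1,\dots,\alpha_L,\beta_0,\dots,\beta_L$. Join $\alpha_i$ to $O_{i-1}$ and $O_i$. Join $O'_j$ to $\beta_{j-1}$ and $\beta_j$. Add a *cross edge* $O_i\beta_j$ whenever $\delta$ divides both $i$ and $j$.

In a perfect matching, the columns $\alpha$ use all but one row $O_i$, and the rows $O'$ use all but one column $\beta_j$. These two must be joined by a cross edge, which determines the matching. Thus there are exactly $(g+1)^2$ perfect matchings $M_{ij}$, and for distinct ones
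$$|M_{ij}\setminus M_{i'j'}|\ge|i-i'|+|j-j'|\ge\delta .$$

Let $P$ be their average. Each cross edge belongs to only one matching, so every schedule for $P$ uses all of them and makes at least $g^2\delta$ moves. The order of $P$ is $n=2g\delta+1\le3g\delta$. It has $q=4g\delta+(g+1)^2\le8g^2$ positive entries. Hence at least
$$g^2\delta\ge n\sqrt q/9 \tag{2.2}$$
moves are required. The example of the Introduction has $\delta=g$. ⊗

## 3. *An Auxiliary Deletion Process*

**Definition of DEL:**

Let $G_0$ be a simple bipartite graph with $n$ rows, $n$ columns and a perfect matching $M_0$. For $t=1,\dots,q$, an edge $e_t$ is deleted from $G_{t-1}$ to form $G_t$. It is assumed that $G_t$ still has a perfect matching. Let $M_t$ be a perfect matching of $G_t$ which minimizes
$$\ell_t\equiv|M_t\setminus M_{t-1}|.$$
Ties are broken arbitrarily, and $e_t$ may depend on the earlier matchings. ⊗

If $e_t\notin M_{t-1}$, then $\ell_t=0$. Otherwise $M_t$ is obtained from $M_{t-1}-e_t$ by a shortest augmenting path.

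Let $S$ be a set of rows and $S'$ a set of columns. We say that $(S,S')$ *detects* step $t$ if there are $I\subseteq S$ and $J\subseteq S'$ such that $G_{t-1}-I-J$ has a perfect matching and $G_t-I-J$ has none. The next two lemmas show that small sets detect few steps, while small random sets are likely to detect any given expensive step.

**Lemma 3.1.**

The pair $(S,S')$ detects at most $|S||S'|$ steps.

**Proof.**

Let $Z_t$ be the $n\times n$ matrix with a distinct indeterminate at each edge of $G_t$ and zeros elsewhere. A square submatrix has nonzero determinant exactly when the corresponding subgraph has a perfect matching. In particular, $Z_t$ is invertible over the field of rational functions.

Let $Y_t$ be the $S'\times S$ submatrix of $Z_t^{-1}$. In the ring of polynomials over $\mathbb Q$ in $|S||S'|$ variables, define
$$\mathfrak p_t\equiv\{f:f(Y_t)=0\}.$$
This ideal is prime, being the kernel of a homomorphism into a field.

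We have $\mathfrak p_{t-1}\subseteq\mathfrak p_t$. Indeed, multiply an identity $f(Y_{t-1})=0$ by a power of $\det Z_{t-1}$ to clear denominators, and set the indeterminate of $e_t$ to zero. As $\det Z_t\ne0$, the result is $f(Y_t)=0$.

For $I\subseteq S$ and $J\subseteq S'$ of equal size, Jacobi's identity gives
$$\det Y_t[J,I]=\pm\frac{\det(Z_t\text{ with rows }I\text{ and columns }J\text{ removed})}{\det Z_t}.$$
So the $J\times I$ minor, regarded as a polynomial, belongs to $\mathfrak p_t$ exactly when $G_t-I-J$ has no perfect matching. Therefore $\mathfrak p_{t-1}\ne\mathfrak p_t$ at every detected step.

A polynomial ring in $k$ variables over a field has Krull dimension $k$, so a chain of its prime ideals has at most $k$ strict inclusions. Take $k=|S||S'|$. ⊗

**Lemma 3.2.**

Fix a run of DEL and a step with $\ell_t>3h$, where $h$ is a positive integer. Put each row in $S$ and each column in $S'$ independently with probability
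$$p\equiv\min\{1,\;h^{-1}\ln(4n/h)\}.$$
Then $(S,S')$ detects step $t$ with probability at least $1/2$.

**Proof.**

Write $G=G_{t-1}$, $M=M_{t-1}$ and $e=e_t\in M$. Form a directed graph as follows. Each edge of $M-e$ is a node, and owns its row and its column. A node $v_0$ owns only the row of $e$, and a node $v_*$ owns only the column of $e$. Each edge of $G$ outside $M$ is an arc from the owner of its row to the owner of its column. No arc enters $v_0$ or leaves $v_*$.

A path from $v_0$ to $v_*$ with $\ell$ arcs gives a perfect matching of $G-e$ at a cost of $\ell$ moves. Hence $v_*$ is at distance greater than $3h$ from $v_0$. Let $V_j$ be the set of nodes at distance $j$ from $v_0$. A path which starts at distance at most $j$ and ends at distance at least $j$ must meet $V_j$.

Let $\nu(X,Y)$ be the maximum number of node-disjoint paths from $X$ to $Y$. We use it only for
$$X\subseteq V_0\cup\dots\cup V_h,\qquad Y\subseteq V_{2h+1}\cup\dots\cup V_{3h}\cup\{v_*\}.$$
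One of $V_{h+1},\dots,V_{2h}$ has at most $n/h$ nodes, so $\nu(X,Y)\le n/h$. When either argument is fixed, $\nu$ is a matroid rank function of the other (Perfect [1968]; see Oxley [2011]).

Now let $X$ consist of the nodes in $V_1\cup\dots\cup V_h$ whose columns are in $S'$. Let $Y$ consist of the nodes in $V_{2h+1}\cup\dots\cup V_{3h}$ whose rows are in $S$. These random sets are independent. We claim that each of
$$\nu(X+v_0,Y+v_*)=\nu(X,Y+v_*), \tag{3.1}$$
$$\nu(X,Y+v_*)=\nu(X,Y) \tag{3.2}$$
fails with probability at most $1/4$.

For (3.1), condition on $Y$ and write $f=\nu(\cdot,Y+v_*)$. For $j=0,\dots,h$ define
$$X_j\equiv X\cap(V_{j+1}\cup\dots\cup V_h),\qquad \kappa_j\equiv f(V_j\cup X_j)-f(X_j).$$
The $\kappa_j$ are nonnegative integers, $\kappa_h\le n/h$, and (3.1) says that $\kappa_0=0$.

Let $j\ge1$. A path starting in $V_{j-1}$ can be shortened to start in $V_j$. As $X_{j-1}\subseteq V_j\cup X_j$, this gives
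$$f(V_{j-1}\cup X_{j-1})\le f(V_j\cup X_j).$$
Given $X_j$, extend a basis of $X_j$ to a basis of $V_j\cup X_j$ by a set $K\subseteq V_j$. Then $|K|=\kappa_j$ and
$$f(X_{j-1})\ge f(X_j)+|K\cap X|.$$
It follows that $\kappa_{j-1}\le\kappa_j-|K\cap X|$. The nodes of $V_j$ are sampled independently of $X_j$, so $\mathbb E\kappa_{j-1}\le(1-p)\mathbb E\kappa_j$. Consequently
$$\Pr(\kappa_0>0)\le(n/h)(1-p)^h\le1/4 .$$

For (3.2), condition on $X$ and repeat the argument with $f=\nu(X,\cdot)$. The sets $V_{2h+1},\dots,V_{3h},\{v_*\}$ take the places of $V_h,\dots,V_1,V_0$, and paths are shortened at their ends. This proves the claim.

Suppose that (3.1) and (3.2) both hold. Take $k=\nu(X,Y)$ disjoint paths from $X$ to $Y$; they avoid $v_0$ and $v_*$. Let $J\subseteq S'$ be the columns of their first nodes, and let $I\subseteq S$ be the rows of their last nodes. Shifting $M$ along the paths gives a perfect matching of $G-I-J$.

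If $G-e-I-J$ had a perfect matching $M'$, consider the arcs of $M'\setminus M$. The node $v_0$ and the $k$ first nodes would each have one leaving arc and no entering arc. The node $v_*$ and the $k$ last nodes would each have one entering arc and no leaving arc. Every other node would have one of each or neither. These arcs would contain $k+1$ disjoint paths from $X+v_0$ to $Y+v_*$, contrary to (3.1) and (3.2). Thus step $t$ is detected. ⊗

**Theorem 3.3.**

Every run of DEL with $q\ge1$ deletions satisfies
$$\sum_{t=1}^q\ell_t\le15\,n\sqrt q\,\ln(4\sqrt q).$$

**Proof.**

Fix the run, and let $N_h$ be the number of steps with $\ell_t>3h$. It is zero when $3h\ge n$. For $1\le h<n/3$, sample $(S,S')$ as in Lemma 3.2. The expected number of detected steps is at least $N_h/2$. By Lemma 3.1 it is at most $\mathbb E(|S||S'|)=p^2n^2$. Hence
$$N_h\le2(n/h)^2\ln^2(4n/h). \tag{3.3}$$

Put $\Lambda=\ln(4\sqrt q)>1$ and $H=\lceil n\Lambda/\sqrt q\,\rceil$. For $h>H$, (3.3) gives $N_h\le2n^2\Lambda^2/h^2$. For $h\le H$ use $N_h\le q$. As $q\le n^2$,
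$$\sum_t\ell_t\le3\sum_{h\ge0}N_h\le3\Big[(H+1)q+\frac{2n^2\Lambda^2}{H}\Big]\le15\,n\sqrt q\,\Lambda.\quad\otimes$$

## 4. *Solving the Assignment and Network Cases*

**Schedule Construction.**

Let $P$ be doubly stochastic. Start with the residual matrix $P$ and any perfect matching $M$ in its support. Append $M$ to the schedule, with duration $\lambda$ equal to the least residual entry on $M$, and subtract $\lambda M$ from the residual. If the residual is zero, stop. Otherwise delete, one at a time, the edges whose entries have vanished, update $M$ as in DEL, and repeat. ⊗

**Theorem 4.1.**

For a doubly stochastic matrix of order $n$ with $q$ positive entries, schedule construction yields a schedule with at most $15\,n\sqrt q\,\ln(4\sqrt q)$ moves. For rational data it runs in polynomial time.

**Proof.**

A nonzero residual is a positive multiple of a doubly stochastic matrix, so its support has a perfect matching. The deletions therefore form a run of DEL with at most $q$ steps. By the triangle inequality, the schedule makes at most $\sum_t\ell_t$ moves, and Theorem 3.3 applies. Each deletion requires at most one breadth-first search. ⊗

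By (2.2), only the logarithm and the constant could be improved.

**Corollary 4.2.**

A circulation $x$ in a loopless directed graph with $r\ge1$ arcs has a schedule of integer circulations, each lying between $\lfloor x\rfloor$ and $\lceil x\rceil$, with variation $O(r^{3/2}\ln 2r)$.

**Proof.**

Let $\phi=x-\lfloor x\rfloor$. Let arc $e$ send the amount $\phi_e$ to its head and $1-\phi_e$ to its tail. As $x$ is a circulation, the total $c_v$ received by node $v$ is an integer. Also $\sum_vc_v=r$.

Form a matrix with one row for each arc and $c_v$ columns for each node $v$. At each node, pour the amounts received into its columns in succession, filling each column to one. The matrix is doubly stochastic of order $r$. It has at most $\sum_v(\deg v+c_v)=3r$ positive entries.

Given a perfect matching in its support, put $\eta_e=1$ if row $e$ is matched to a column of its head, and $\eta_e=0$ otherwise. Each node $v$ again receives $c_v$, so $\eta-\phi$ is a circulation. Moreover $\eta_e=0$ whenever $\phi_e=0$. Thus $\lfloor x\rfloor+\eta$ is an integer circulation within the required bounds.

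Apply Theorem 4.1. The average of $\eta$ is $\phi$, and every change of $\eta_e$ is a move of row $e$. ⊗

## 5. *Solving the Totally Unimodular Case*

A unimodular system $U$ is *graphic* if its members can be identified with the arcs of a directed graph so that the vectors $(x(u))_{u\in U}$, as $x$ ranges over all points, are exactly the potential differences. It is *cographic* if the same holds with circulations in place of potential differences. Call it *basic* if it is graphic, is cographic, or has at most ten members.

**Lemma 5.1.**

Let the members of a nonempty basic system have positive integer weights with sum $W$. Then every point has a schedule of weighted variation $O(W^{3/2}\ln2W)$.

**Proof.**

With at most ten members, use a schedule with at most eleven terms.

In the graphic case, let $\pi$ be a potential for the point, and use the potential $\lfloor\pi+t\rfloor$ at time $t\in(0,1)$. This familiar threshold rounding has average $\pi$. It rounds every potential difference to an adjacent integer and changes it at most twice. Its weighted variation is at most $2W$.

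In the cographic case, replace arc $u$ by a path of $2w(u)$ arcs and apply Corollary 4.2. ⊗

A *link* is either the empty family, a single nonzero vector, or three vectors which span a plane and sum to zero. The restriction of a rounding to a link is called its *pattern*. The vectors $u$ and $-u$ impose the same condition on roundings, so containment of a link in a family is always understood up to signs.

**Lemma 5.2.**

Let a family contain a link $T$, and let $x$ be a point of the family. The roundings of $x$ have at most three patterns on $T$. The total duration of each pattern is the same in all schedules for $x$, and depends only on the restriction of $x$ to $T$.

**Proof.**

This is clear if $|T|\le1$. If $|T|=3$, the vector $(z(u)-\lfloor x(u)\rfloor)_{u\in T}$ lies in $\{0,1\}^3$ and has a coordinate sum independent of $z$. There are at most three such vectors and they are affinely independent. Their average therefore determines their durations. ⊗

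The next lemma is derived from Seymour's theorem in Appendix A.

**Lemma 5.3.**

For a unimodular system $U$ with $r\ge1$ members, there is a tree with a nonempty basic system $B_v\subseteq\operatorname{span}U$, called a *bag*, at each node $v$, and a link at each edge, such that:

a) the members of $U$ are distributed among the bags, which may have further members, and $\sum_v|B_v|\le7r$; and

b) the link of an edge is contained in the bags at both of its ends, and its span is the intersection of the spans of the bags on the two sides of that edge. ⊗

By (b), points of the bags which agree on the links extend to a single linear functional. To see this, attach the bags one at a time along the tree. The following construction makes schedules agree on the links.

**Interleaving Construction.**

Let $x$ be a point of $U$. Root the tree and partition it into connected *blocks*. For a block $\beta$, let $B_\beta$ be the family of all members of its bags, and suppose that a schedule for $x$ on $B_\beta$ is given.

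The *top link* of $\beta$ is the link to its parent block; it is empty for the root block. Separate the terms of the schedule of $\beta$ into at most three *tracks*, according to their patterns on the top link, keeping their order.

Now proceed downward. The root block runs its schedule. Every other block runs, at each time, the track whose pattern its parent currently shows. An interrupted track is later resumed where it was left.

By Lemma 5.2, every track receives exactly its total duration. Each block therefore retains the average $x$, and adjacent blocks always agree on their link. The result is a schedule for $x$ on all the bags together, and hence on $U$. ⊗

We can now prove the main result. Its proof selects the blocks by means of the heavy paths of Sleator and Tarjan [1983].

**Theorem 5.4.**

Let $x$ be a point of a unimodular system which is non-integer on exactly $r\ge1$ members. Then $x$ has a schedule of variation $O(r^{3/2}\ln2r)$.

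**Proof.**

Subtract a rounding from $x$, so that it vanishes on its integer members, and pass to the quotient by their span. The images of the other members form a unimodular system, since total unimodularity is preserved by pivoting and by taking submatrices. Schedules lift back with the same variation. We may thus assume that the system has $r$ members.

*The blocks.* Root the tree of Lemma 5.3 and put $R=\sum_v|B_v|\le7r$. Let $s(v)$ be the total size of the bags at $v$ and below it. At each non-leaf, call one child with largest $s$ *heavy* and the others *light*. The edges to heavy children partition the nodes into paths. Define
$$\mu(v)\equiv|B_v|+\sum_{c\text{ a light child of }v}s(c).$$
For such a path $Q$, let $s(Q)$ be the value of $s$ at its top node. Then $s(Q)=\sum_{v\in Q}\mu(v)$.

The paths lying below exactly $j$ light edges head disjoint subtrees, each of size at most $R/2^j$. Therefore
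$$\sum_Qs(Q)\le R(1+\log_2R),\qquad \sum_Qs(Q)^{3/2}\le\sum_{j\ge0}R\sqrt{R/2^j}\le4R^{3/2}. \tag{5.1}$$

Begin with single nodes as blocks, and write $\mu(\beta)=\sum_{v\in\beta}\mu(v)$. Repeatedly merge two consecutive blocks of a path whose values of $\mu$ sum to at most $\sqrt R$. At the end, each block is a single node or has $\mu(\beta)\le\sqrt R$. Each path has at most $2\sqrt R+1\le3\sqrt R$ blocks.

*The schedules of the blocks.* The *bottom link* of $\beta$ is its link to the next block of its path, and is empty if there is none. Give every member of $B_\beta$ weight one. For each light child $c$ of a node of $\beta$, add $s(c)$ to the weights of the at most three members which form the link to $c$. The total weight is at most $3\mu(\beta)$.

There is a schedule for $x$ on $B_\beta$ with at most $|B_\beta|+1$ terms. To obtain it, interleave arbitrary schedules of the individual bags, restrict to $B_\beta$, and apply Carathéodory's theorem. Group its terms into at most nine *classes*, according to their patterns on the top and bottom links.

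If $\mu(\beta)\le\sqrt R$, keep these terms. The weighted variation inside the classes is at most $3\mu(\beta)|B_\beta|\le3\mu(\beta)\sqrt R$.

Otherwise $B_\beta$ is a single bag. Replace each class by the schedule which Lemma 5.1 gives for the average of that class, scaled to the duration of the class. This average lies between $\lfloor x\rfloor$ and $\lceil x\rceil$ and is integer on both links. Its roundings are thus roundings of $x$ with the same two patterns.

In either case, the weighted variation inside the classes is
$$O\big(\mu(\beta)\sqrt R+\mu(\beta)^{3/2}\ln2R\big). \tag{5.2}$$
List the classes one after another. Each track consists of at most three classes, so the tracks of $\beta$ contain at most six junctions between classes. Interleave these schedules.

*The variation.* Consider an instant at which some block changes its rounding. Charge its changes to the nearest block $\beta$, at or above it, whose top pattern does not change. Such a block exists, since the top link of the root is empty. The rounding of $\beta$ does change, so $\beta$ passes from one term of a track to the next. Each such passage occurs at most once. Every other block charged to $\beta$ lies below a link of $\beta$ whose pattern changes.

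If the passage is inside a class, the bottom pattern stays fixed. The changes charged to it then lie in $B_\beta$ or in the subtrees of light children whose links change pattern. By the choice of weights, their number is at most the weighted variation of the passage. If the passage is a junction, at most $s(Q)$ changes are charged to it, where $Q$ is the path containing $\beta$.

Sum (5.2) over the blocks and add the junctions. As $\sum_{\beta\subseteq Q}\mu(\beta)=s(Q)$, the variation is
$$O\Big(\sqrt R\sum_Qs(Q)+\ln(2R)\sum_Qs(Q)^{3/2}\Big).$$
By (5.1), this is $O(R^{3/2}\ln2R)$. ⊗

Theorem 5.4 and Lemma 2.1 give the following.

**Corollary 5.5.**

With the data of Section 2, let $(x,y)$ be optimal for LP, and let $x$ and $Ax$ together have $r\ge1$ non-integer coordinates. For every $\Delta>0$, RDP has an optimal $\Delta$-stationary policy with variation per period $O(r^{3/2}\ln2r)$. ⊗

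**Two-Line Example for RDP:**

Take $\delta=g$ and let $E$ consist of the perfect matchings of the example. It is described by a totally unimodular system with $O(g^2)$ variables and inequalities. Each cross edge, while in use, permits production of its own good at a rate of at most one. A selling activity consumes one unit of every good and earns one dollar. Its rate is bounded by the sum of the cross-edge variables, which is one. There are no other costs.

The optimal value is negative. An optimal $\Delta$-stationary policy therefore sells a positive amount in the first period. By (2.1) it produces every good in that period, so it uses all $(g+1)^2$ matchings. Its variation per period is at least $2g^3$. The exponent in Corollary 5.5 thus cannot be lowered, whichever optimal solution of LP is selected. ⊗

## 6. *Preemptions on Unrelated Machines*

There are $m$ machines and $N$ jobs, and job $j$ would take time $p_{ij}>0$ if processed entirely on machine $i$. At any time, a machine processes at most one job and a job occupies at most one machine. A *piece* of a timetable is a maximal interval during which one job stays on one machine. The number of *preemptions* is the number of pieces minus $N$.

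Lawler and Labetoulle [1978] showed that the minimum makespan is the least $\theta$ for which there is a matrix $P\ge0$ with
$$\sum_i P_{ij}/p_{ij}=1,\qquad \sum_iP_{ij}\le\theta\quad\text{for all }j,\qquad \sum_jP_{ij}\le\theta\quad\text{for all }i. \tag{6.1}$$

**Lemma 6.1.**

Let $P\ge0$ be an $m\times N'$ matrix with $q$ positive entries and all row and column sums at most $\theta>0$. Put $n=m+N'$. There is a timetable of length $\theta$ with $O(n\sqrt{q+n}\,\ln n)$ pieces in which machine $i$ spends time $P_{ij}$ on job $j$.

**Proof.**

Let $D_1$ and $D_2$ be the diagonal matrices of the amounts by which the row sums and the column sums fall short of $\theta$. The standard completion
$$\theta^{-1}\begin{pmatrix}P&D_1\\ D_2&P^T\end{pmatrix}$$
is doubly stochastic of order $n$ and has at most $2q+n$ positive entries. Apply Theorem 4.1, scale time by $\theta$, and retain the upper left block. Every piece starts at time zero or with a move. ⊗

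**Theorem 6.2.**

a) Every instance with $m\ge2$ unrelated machines has a timetable of minimum makespan with $O(m^{3/2}\ln m)$ preemptions. For rational data, one can be found in polynomial time.

b) For every $m\ge7$ there is an instance with $m$ machines and $m$ jobs in which every timetable of minimum makespan has at least $\lfloor\sqrt{m/7}\rfloor^3$ preemptions.

**Proof.**

(a) Take an optimal vertex $(P,\theta)$ of (6.1). The entries of $P$ sum to at most $m\theta$, so at most $m$ of the job inequalities are tight. Hence $P$ has at most $N+2m$ positive entries. Every job has at least one. It follows that at most $2m$ jobs are split among machines, and these have at most $4m$ positive entries.

On each machine, merge the unsplit jobs into one composite job. The resulting matrix has at most $3m$ columns, at most $5m$ positive entries, and row and column sums at most $\theta$. Lemma 6.1 gives a timetable with $O(m^{3/2}\ln m)$ pieces. Fill the time of each composite job with its constituents, one after another. This adds at most $N$ pieces, which proves the bound.

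(b) Let $g=\delta=\lfloor\sqrt{m/7}\rfloor$ in the Two-Line Example. Replace each cross edge $O_i\beta_j$ by a path $O_i,\gamma_{ij},O''_{ij},\beta_j$ through a new column and a new row. A perfect matching uses either the middle edge of such a path or both outer edges. There are thus still exactly $K=(g+1)^2$ perfect matchings, any two at least $g$ moves apart, and each edge $O_i\gamma_{ij}$ lies in exactly one. There are $2g^2+1+K\le7g^2$ rows. Add isolated edges until there are $m$.

Regard rows as machines and columns as jobs. Machine $O_i$ has speed 3 on the jobs adjacent to it, and every other machine has speed 2 on the jobs adjacent to it. All non-adjacent pairs have speed 1. Let each job require the amount of work it receives when each of the $K$ matchings is run for time $1/K$. The processing times are work divided by speed.

A makespan of one is feasible, and the total work equals the sum of the top speeds of the machines. So the minimum makespan is one, and every optimal timetable runs every machine at top speed at almost all times. It therefore runs a perfect matching of the graph at almost all times.

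Job $\gamma_{ij}$ requires $2+1/K$ units of work, so it must spend positive time on machine $O_i$. Consequently all $K$ matchings are used, and there are at least $(K-1)g\ge g^3$ moves. Every job starts at time zero and every move starts a further piece. Hence there are at least $g^3$ preemptions. ⊗

## 7. *Remarks and Extensions*

Some structure on the set of assignments is needed for a subquadratic bound. Take a normalized Hadamard matrix of order $r+1$, remove its constant column, and replace $-1$ by $0$. Its rows are $r+1$ affinely independent vectors in $\{0,1\}^r$, at mutual distance $(r+1)/2$. If these are the only admissible assignments, deconvexifying their average takes at least $r(r+1)/2$ changes.

Lemma 6.1 also applies to the preemptive open shop with $m\ge2$ machines and $q\ge m$ operations. There the minimum makespan $\theta$ is the largest machine load or job length (Gonzalez and Sahni [1976]). Repeatedly merge two jobs of total length at most $\theta$. At most $2m$ jobs remain. Apply the lemma and fill each merged operation with its constituents. The resulting optimal timetable interrupts operations $O(m\sqrt q\,\ln m)$ times.

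The results bound the number of reassignments in the worst case. They do not minimize it for a given instance, nor do they optimize an objective which includes setup charges. The inventory constraints in Corollary 5.5 are the periodic ones of RDP. Finally, we do not know whether the logarithm in Theorems 5.4 and 6.2 can be removed.

## Appendix A

This appendix proves Lemma 5.3. We use the following published result.

**Theorem A.1** (Seymour [1980]).

A unimodular system $U$ which is not basic can be partitioned into $U_1$ and $U_2$ so that, for some link $T$,
$$\operatorname{span}U_1\cap\operatorname{span}U_2=\operatorname{span}T,$$
and $U_1\cup T$ and $U_2\cup T$ are unimodular systems, each with fewer members than $U$. ⊗

This is the theorem that a regular matroid is graphic, is cographic, is the ten-element matroid $R_{10}$, or is a 1-, 2- or 3-sum of two smaller regular matroids. Here it is read in a totally unimodular representation, which is unique up to coordinates and signs. The three kinds of link correspond to the three kinds of sum. See Schrijver [1986, Section 19.4] and Oxley [2011, Chapter 13]. Tree forms of the theorem are known, see Dinitz and Kortsarz [2014]; we derive the one needed here.

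**Proof of Lemma 5.3.**

We prove by induction on $r$ that there is a tree satisfying (a) and (b), whose bags have total size at most $\max\{r,7(r-6)\}$, and which also satisfies:

c) every link contained in $U$ is contained in some bag.

For a basic system, take a single bag. Otherwise $r\ge11$, and Theorem A.1 applies. Take trees for $U_1\cup T$ and $U_2\cup T$. By (c), each has a bag containing $T$. Join these two bags by an edge with link $T$.

The two systems have sizes $r_1,r_2\le r-1$ with $r_1+r_2\le r+6$. If both sizes are at least 7, the total size of the bags is at most $7(r_1+r_2-12)\le7(r-6)$. Otherwise it is at most $6+7(r-7)\le7(r-6)$. This gives (a).

Property (b) holds at the new edge. Consider an edge of the first tree, and let $F$ and $F'$ be the spans of its two sides in that tree, with the joining bag on the side of $F'$. Suppose $f=f'+u$, where $f\in F$, $f'\in F'$ and $u\in\operatorname{span}U_2$. Then $u$ also lies in $\operatorname{span}U_1$, so $u\in\operatorname{span}T\subseteq F'$. Thus
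$$F\cap(F'+\operatorname{span}U_2)=F\cap F',$$
and (b) persists. The second tree is treated in the same way.

For (c), it suffices to show that a link contained in $U$ is contained in $U_1\cup T$ or in $U_2\cup T$. The only case to check is a link with two members in one part, say $U_1$, and its third member $u$ in $U_2$. Then $u$ is a nonzero vector of $\operatorname{span}T$, and $U_2\cup T$ is unimodular. If $T=\{t_1\}$, this forces $u=\pm t_1$. If $T=\{t_1,t_2,-t_1-t_2\}$, write $u=c_1t_1+c_2t_2$. Unimodularity forces $c_1$, $c_2$ and $c_1-c_2$ into $\{0,\pm1\}$, so again $u$ is a member of $T$ up to sign. In both cases the link is contained in $U_1\cup T$. ⊗
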